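# A Converse to EiGLasso: The Inverse Covariance Models That Can Be Estimated by Eigendecomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian models for matrix and tensor data often have an inverse covariance that is too large to invert but is linear in relatively few parameters. For the Kronecker sum of two graphs, EiGLasso avoids the inversion because the covariance, once collapsed back to the parameter space, has the same eigenvectors as the graphs. We ask which other linear models have this property, which we call alignment. We give a necessary and sufficient condition in every dimension, assuming no symmetry or tensor structure. In a suitable basis, an aligned model is block diagonal, and each block is a scalar plus a Kronecker sum. Each summand is either a scaled representation of a simple Lie algebra or a matrix whose eigenvalues depend only on the norm of its parameter. Every aligned model has a closed-form gradient and Hessian that generalize those of EiGLasso. As an application, we show that the only aligned model properly containing the Kronecker-sum model is the unrestricted one.

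## 1. Introduction

When both the rows and the columns of a data matrix are dependent, a Gaussian model needs one variable for each entry. For a thousand samples and a thousand genes, its inverse covariance has a million rows. Writing this matrix as a linear function of fewer parameters keeps the negative log-likelihood convex. It does not by itself make estimation feasible, since the gradient and Hessian still involve the inverse of the large matrix.

The Kronecker sum $\Theta\oplus\Psi=\Theta\otimes I_q+I_p\otimes\Psi$ of a feature graph and a sample graph (Kalaitzis et al., 2013) escapes this difficulty. Yoon and Kim (2021) wrote its gradient as a collapse of $(\Theta\oplus\Psi)^{-1}$ into two small matrices, which have the same eigenvectors as $\Theta$ and $\Psi$. They also showed that in these eigenvectors the Hessian is diagonal, apart from a small block that couples the eigenvalues. Their method, EiGLasso, rests on these two facts.

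Both facts were obtained by calculation for one model, and the calculation does not show how special that model is. A practitioner may want to add an interaction between the two graphs, or to combine them by a different linear rule. To our knowledge, there has been no description of the models for which the eigendecomposition survives such a change.

In this paper, we call a linear model *aligned* if its collapsed covariance commutes with its parameter. We make three contributions.

First, we show that this one condition on the gradient forces the rest of the structure. The parameters have a generalized eigendecomposition, the Hessian is diagonal outside an eigenvalue block, and the unpenalized estimate needs only one decomposition (Theorems 3 and 4).

Second, we classify aligned models (Theorem 7). Although no tensor structure is assumed, every such model is built from Kronecker sums. The class includes the Jordan algebra models of Jensen (1988), the multi-axis models of Andrew et al. (2024), and many models that belong to neither family.

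Third, we show that the Kronecker-sum model is maximal. Adding any new linear terms destroys alignment, unless they fill out the space of all symmetric matrices (Theorem 8).

Section 2 sets up the problem and reviews earlier work. Section 3 derives the eigendecomposition, and Section 4 proves the classification. Section 5 gives examples, and Section 6 discusses what remains open.

## 2. Related Work

Let $E$ be a finite-dimensional real inner product space, and let $\mathbb S^N$ denote the real symmetric $N\times N$ matrices. A *model* is a linear map $\Omega:E\to\mathbb S^N$ for which $E_{++}=\{x:\Omega(x)\succ0\}$ is nonempty. We allow unidentifiable parameters, so $\Omega$ need not be injective. For matrices, we write $\langle X,Y\rangle=\operatorname{tr}(X^TY)$ and $[X,Y]=XY-YX$. The symbol $\oplus$ always means the Kronecker sum.

The *collapse* $\mathcal C:\mathbb S^N\to E$ is the adjoint of $\Omega$. Given a sample covariance $U$, the sufficient statistic is $s=\mathcal C(U)$, and the smooth part of the objective is
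$$g(x)=\langle s,x\rangle-\log\det\Omega(x).$$
With $W=\Omega(x)^{-1}$, its gradient and Hessian are
$$G(x)=s-w(x),\qquad w(x)=\mathcal C(W),\qquad H(x)y=\mathcal C\big(W\Omega(y)W\big).$$
We say that $x,y\in E$ *commute* if $\Omega(x)$ and $\Omega(y)$ do. The model is *aligned* if
$$[\Omega(x),\Omega(w(x))]=0\qquad\text{for all }x\in E_{++}. \tag{1}$$
A maximum likelihood estimate $\hat x$ solves $w(\hat x)=s$. Thus, Eq. (1) says that $\Omega(\hat x)$ and $\Omega(s)$ always have a common eigenbasis. After multiplication by $\det\Omega(x)$, it is a polynomial identity, so it can be tested at one random point.

For the Kronecker sum, $E=\mathbb S^p\times\mathbb S^q$ and $w=(W_\Theta,W_\Psi)$. If $\psi_1,\dots,\psi_q$ are the eigenvalues of $\Psi$, Theorem 3 of Yoon and Kim (2021) gives
$$W_\Theta=\sum_{b=1}^q(\Theta+\psi_bI)^{-1},\qquad H_\Theta=\sum_{b=1}^q(\Theta+\psi_bI)^{-1}\otimes(\Theta+\psi_bI)^{-1}, \tag{2}$$
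and similarly for $\Psi$, so the model is aligned. Greenewald et al. (2019) had used eigendecompositions to compute the gradient for tensors. Andrew et al. (2024) proved that the maximum likelihood estimate shares the eigenvectors of the Gram matrices, for collections of tensors with shared axes. These results all give sufficient conditions for Eq. (1).

The closest earlier classification concerns a stronger property. A subspace of $\mathbb S^N$ containing $I$ is closed under inversion exactly when it is a Jordan algebra, and such subspaces have been classified (Seely, 1971; Jensen, 1988; Bik et al., 2021). They are aligned because $w(x)=x^{-1}$. The Kronecker-sum model is not among them when $p,q\ge2$.

Derivatives of functions with a given symmetry are also well understood (Lewis, 2000; Lewis and Sendov, 2001). So are the links between polar group actions and symmetric spaces (Dadok, 1985; Eschenburg and Heintze, 1999; Larotonda and Tam, 2026). That theory starts from a group. Here the group must be recovered from the likelihood, and the matrices $\Omega(x)$ must then be recovered from the group.

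We will use some standard facts about Lie algebras (Helgason, 1978; Knapp, 2002, Chapter VI). A *Cartan decomposition* of a real Lie algebra is a direct sum $\mathfrak g=\mathfrak k+\mathfrak p$ with
$$[\mathfrak k,\mathfrak k]\subset\mathfrak k,\qquad[\mathfrak k,\mathfrak p]\subset\mathfrak p,\qquad[\mathfrak p,\mathfrak p]\subset\mathfrak k,$$
such that the Killing form $B$ is negative definite on $\mathfrak k$ and positive definite on $\mathfrak p$. For $J\in\mathfrak k$ and $x\in\mathfrak p$, put $(J+x)^*=-J+x$, so that $[u,v]^*=[v^*,u^*]$. The basic example splits the traceless matrices $\mathfrak{sl}_p$ into skew-symmetric and symmetric parts.

**(F1)** The algebra $\mathfrak g$ is a direct sum of simple ideals $\mathfrak g_j=\mathfrak k_j+\mathfrak p_j$. If $\mathfrak p_j\ne0$, then $\mathfrak k_j$ acts on it irreducibly and nontrivially.

**(F2)** The group generated by $\exp(\operatorname{ad}\mathfrak k)$ is transitive on the maximal abelian subspaces $\mathfrak a\subset\mathfrak p$. Their dimension is the *rank*. In rank one, the group is transitive on the spheres of $\mathfrak p$.

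**(F3)** Put $\mathfrak g^\alpha=\{u:[h,u]=\alpha(h)u\text{ for all }h\in\mathfrak a\}$. The nonzero $\alpha$ with $\mathfrak g^\alpha\neq0$ are the *roots*, and they span the dual of $\mathfrak a$. We have $(\mathfrak g^\alpha)^*=\mathfrak g^{-\alpha}$ and direct sums
$$\mathfrak g=\mathfrak g^0+\sum_\alpha\mathfrak g^\alpha,\qquad \mathfrak p=\mathfrak a+\sum_{\alpha>0}\mathfrak p^\alpha,\qquad \mathfrak p^\alpha=\{u+u^*:u\in\mathfrak g^\alpha\}.$$
The second sum is $B$-orthogonal. The reflection $r_\alpha$ of $\mathfrak a$ in $\ker\alpha$ is induced by an element of the group in (F2).

A representation $\rho$ of $\mathfrak g$ by real or complex matrices is *self-adjoint* if $\rho(u^*)$ is the conjugate transpose of $\rho(u)$.

## 3. Aligned Models

We find a symmetry of the likelihood in Section 3.1 and turn it into an eigendecomposition in Section 3.2. We then compute the gradient and Hessian in Section 3.3.

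### 3.1 Identifying a Hidden Symmetry

For each real skew-symmetric $N\times N$ matrix $M$, define a skew-symmetric operator $J_M$ on $E$ by
$$\langle J_Mx,y\rangle=\langle M,[\Omega(x),\Omega(y)]\rangle. \tag{3}$$
Let $K$ be the closure of the group generated by all $\exp(J_M)$. It is a compact connected group of orthogonal maps of $E$, and its Lie algebra $\mathfrak k$ contains every $J_M$. By Eq. (3), the fixed space $E_0$ of $K$ consists of the parameters that commute with all of $E$. In particular, $E_0$ contains the unidentifiable directions $\ker\Omega$.

The next lemma shows that alignment makes $K$ a symmetry of the spectrum.

**Lemma 1.** *Let $\Omega$ be aligned, and let $V\subset\mathbb C^N$ be a subspace invariant under $\Omega(E)$. For each $x\in E$, the eigenvalues of $\Omega(kx)|_V$, with multiplicity, do not depend on $k\in K$.*

**Proof.** Since $w$ is the gradient of $\log\det\Omega$, Eqs. (1) and (3) give
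$$\frac{d}{dt}\Big|_{t=0}\det\Omega(e^{tJ_M}x)=\det\Omega(x)\,\langle J_Mx,w(x)\rangle=0$$
on the open set $E_{++}$. The left side is a polynomial in $x$, so it vanishes on $E$. Hence $\det\Omega$ is $K$-invariant.

Because $K$ is connected, it then preserves the convex set $E_{++}$. Averaging an orbit gives a point $z\in E_{++}\cap E_0$. The polynomial
$$t\mapsto\det\big(\Omega(kx)-t\Omega(z)\big)=\det\Omega\big(k(x-tz)\big)$$
does not depend on $k$. The matrices $\Omega(kx)$ and $\Omega(z)$ commute, so each eigenvalue of $\Omega(kx)$ is a root of this polynomial times an eigenvalue of $\Omega(z)$.

Thus, the ordered eigenvalues of $\Omega(kx)|_V$ are continuous functions from $K$ to a finite set. They are therefore constant. ∎

Taking the sum of the eigenvalues gives a $K$-invariant linear functional, so
$$\operatorname{tr}\big(\Omega(x)|_V\big)=0\qquad\text{for }x\perp E_0. \tag{4}$$

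For $x\in E$, define the *pinching* $\pi_x(Y)=\sum_PPYP$, where $P$ runs over the spectral projectors of $\Omega(x)$. It is the orthogonal projection onto the matrices that commute with $\Omega(x)$.

**Lemma 2.** *Let $\Omega$ be aligned. For all $x\in E$ and $J\in\mathfrak k$,*
$$\pi_x(\Omega(Jx))=0. \tag{5}$$
*Moreover, $\pi_x$ maps $\Omega(E)$ into itself, and $x,y$ commute if and only if $y\perp\mathfrak kx$. In particular, $K$ maps commuting pairs to commuting pairs.*

**Proof.** Let $\chi$ be the minimal polynomial of $\Omega(x)$. By Lemma 1, $\chi(\Omega(e^{tJ}x))=0$ for all $t$. Differentiate at zero and multiply on both sides by the projector $P$ of an eigenvalue $\lambda$. This gives $\chi'(\lambda)P\Omega(Jx)P=0$. The roots of $\chi$ are simple, which proves Eq. (5).

Write $y=y_0+Jx$ with $J\in\mathfrak k$ and $y_0\perp\mathfrak kx$. By Eq. (3), $y_0$ commutes with $x$. Hence $\pi_x(\Omega(y))=\Omega(y_0)\in\Omega(E)$.

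If $y$ commutes with $x$, it follows that $Jx\in\ker\Omega\subset E_0$. But $Jx\perp E_0$, since $J$ is skew-symmetric and vanishes on $E_0$. Thus $Jx=0$ and $y\perp\mathfrak kx$. This condition is $K$-invariant because $k\mathfrak kk^{-1}=\mathfrak k$. ∎

Lemma 2 also describes alignment without reference to a parameterization. Suppose that a subspace $L\subset\mathbb S^N$ contains a positive definite matrix and is closed under pinching by its own elements. Take $E=L$ with the trace inner product. Then $\mathcal C$ is the orthogonal projection onto $L$, so it commutes with $\pi_x$. Since $\pi_x$ fixes $x^{-1}$, it fixes $w(x)$. The ranges of aligned models are therefore exactly these subspaces.

### 3.2 Constructing the Eigendecomposition

The range of $\Omega$ need not be closed under double commutators, as Section 5.2 shows. We obtain a Lie bracket by averaging over $K$, a device that Simons (1962) used for curvature tensors.

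**Theorem 3.** *Let $\Omega$ be aligned, and put $\mathfrak p=E_0^\perp$. The bracket of $\mathfrak k$ extends to the direct sum $\mathfrak g=\mathfrak k+\mathfrak p$, with $[J,x]=Jx$, so that this sum is a Cartan decomposition. Furthermore:*

*(a) Parameters $x,y\in\mathfrak p$ commute if and only if $[x,y]=0$.*

*(b) The spaces $\mathfrak p_j$ of (F1) are nonzero and mutually orthogonal. On each, the inner product of $E$ is a positive multiple of $B$.*

*(c) For each $j$, there is a linear map $T$ from $\mathfrak k_j$ to skew-symmetric matrices such that*
$$[\Omega(x),\Omega(y)]=T[x,y]\qquad\text{for }x,y\in\mathfrak p_j. \tag{6}$$

**Proof.** With normalized Haar measure, define
$$R_{x,y}=\int_Kk^{-1}J_{[\Omega(kx),\Omega(ky)]}\,k\;dk\in\mathfrak k,$$
and set $[x,y]=-R_{x,y}$ for $x,y\in\mathfrak p$. By Eq. (3),
$$\langle R_{x,y}z,z'\rangle=\int_K\big\langle[\Omega(kx),\Omega(ky)],[\Omega(kz),\Omega(kz')]\big\rangle\,dk. \tag{7}$$

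The Jacobi identity is immediate when at least two arguments lie in $\mathfrak k$. With one argument in $\mathfrak k$, it follows by differentiating $R_{kx,ky}=kR_{x,y}k^{-1}$. For the remaining case, symmetric matrices satisfy
$$\langle[X,Y],[Z,Z']\rangle=-\operatorname{tr}\big([[X,Y],Z]\,Z'\big).$$
The matrix Jacobi identity and Eq. (7) then give $R_{x,y}z+R_{y,z}x+R_{z,x}y=0$. Thus $\mathfrak g$ is a Lie algebra.

If $x,y$ commute, then $R_{x,y}=0$ by Lemma 2. Otherwise,
$$\langle R_{x,y}x,y\rangle=\int_K\big\|[\Omega(kx),\Omega(ky)]\big\|_F^2\,dk>0,$$
because the integrand is continuous and is positive at the identity. This proves (a).

A nonzero $J\in\mathfrak k$ acts skew-symmetrically on both $\mathfrak k$ and $\mathfrak p$, and it is nonzero on $\mathfrak p$. Hence $B(J,J)<0$. For $x\in\mathfrak p$, the map $\operatorname{ad}x$ exchanges $\mathfrak k$ and $\mathfrak p$, so its square has the same trace on both. With an orthonormal basis $(y_i)$ of $\mathfrak p$,
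$$B(x,x)=2\sum_i\langle[x,[x,y_i]],y_i\rangle=2\sum_i\langle R_{x,y_i}x,y_i\rangle.$$
A nonzero $x\in\mathfrak p$ fails to commute with some $y_i$, so $B(x,x)>0$. We thus have a Cartan decomposition.

An ideal contained in $\mathfrak k$ annihilates $\mathfrak p$ and is therefore zero, so each $\mathfrak p_j$ is nonzero. By (F1), $\mathfrak p_j$ is spanned by $\mathfrak k_j\mathfrak p_j$. The operators in $\mathfrak k_j$ are skew-symmetric and vanish on $\mathfrak p_i$ for $i\ne j$, which gives $\mathfrak p_i\perp\mathfrak p_j$. Invariant inner products on an irreducible space are proportional, so $\langle\cdot,\cdot\rangle=\kappa_jB$ on $\mathfrak p_j$ for some $\kappa_j>0$. This proves (b).

Finally, for $x,y\in\mathfrak p_j$,
$$\langle M,[\Omega(x),\Omega(y)]\rangle=\kappa_jB([J_M,x],y)=\kappa_jB(J_M,[x,y]).$$
Defining $T$ by $\langle M,TJ\rangle=\kappa_jB(J_M,J)$ proves (c). ∎

### 3.3 Gradient and Hessian via Eigendecomposition

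Choose maximal abelian subspaces $\mathfrak a_j\subset\mathfrak p_j$, and let $\mathfrak d=E_0+\sum_j\mathfrak a_j$. By (F2), every parameter can be written as
$$x=kh,\qquad k\in K,\quad h\in\mathfrak d.$$
Here $k$ plays the role of the eigenvectors and $h$ that of the eigenvalues.

The matrices in $\Omega(\mathfrak d)$ commute. Hence there are $\mu_1,\dots,\mu_N\in\mathfrak d$ such that $\Omega(h)$ has eigenvalues $\langle\mu_i,h\rangle$ in a fixed basis. We identify each root with a vector by $\alpha(h)=\langle\alpha,h\rangle$, and we let $r_\alpha$ fix $E_0$.

The next theorem extends Eq. (2) to all aligned models. Its proof follows the usual calculation for spectral functions.

**Theorem 4.** *Let $\Omega$ be aligned and $x=kh\in E_{++}$. Then*
$$G(x)=s-k\sum_{i=1}^N\frac{\mu_i}{\langle\mu_i,h\rangle},\qquad H(x)=kH(h)k^{-1}.$$
*The operator $H(h)$ is block diagonal in the orthogonal sum $E=\mathfrak d+\sum_{\alpha>0}\mathfrak p^\alpha$, with*
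$$H(h)|_{\mathfrak d}=\sum_{i=1}^N\frac{\mu_i\mu_i^T}{\langle\mu_i,h\rangle^2},\qquad H(h)|_{\mathfrak p^\alpha}=\frac1{\|\alpha\|^2}\sum_{i=1}^N\frac{\langle\mu_i,\alpha\rangle^2}{\langle\mu_i,h\rangle\langle\mu_i,r_\alpha h\rangle}\,I. \tag{8}$$
*Write $s=k_s\sigma$ with $k_s\in K$ and $\sigma\in\mathfrak d$. Then $g$ has a minimizer if and only if*
$$\langle\sigma,h\rangle-\sum_i\log\langle\mu_i,h\rangle \tag{9}$$
*has a minimizer $\hat h$ on $\mathfrak d\cap E_{++}$. In that case, $k_s\hat h$ minimizes $g$.*

**Proof.** Invariance of the determinant gives $w(kh)=kw(h)$ and $H(kh)=kH(h)k^{-1}$. By continuity, it suffices to prove the formulas when $\alpha(h)\ne0$ for every root.

For $u\in\mathfrak g^\alpha$ and $J=u-u^*$, we have
$$Jh=-\alpha(h)(u+u^*). \tag{10}$$
Since $w(h)\perp\mathfrak kh$, it follows that $w(h)\in\mathfrak d$. Differentiating $\sum_i\log\langle\mu_i,h\rangle$ within $\mathfrak d$ now gives the gradient and the first block in Eq. (8).

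Differentiating $w(e^{tJ}h)=e^{tJ}w(h)$ gives $-H(h)Jh=Jw(h)$. By Eq. (10), $H(h)$ acts on $\mathfrak p^\alpha$ as the scalar $-\alpha(w(h))/\alpha(h)$.

By Lemma 1 and (F3), $r_\alpha$ preserves the polynomial $\prod_i(t-\langle\mu_i,h\rangle)$, so it permutes the $\mu_i$. Therefore
$$-\alpha(w(h))=\frac12\sum_i\langle\mu_i,\alpha\rangle\left(\frac1{\langle\mu_i,r_\alpha h\rangle}-\frac1{\langle\mu_i,h\rangle}\right).$$
Substituting $h-r_\alpha h=2\alpha(h)\alpha/\|\alpha\|^2$ gives the second block.

If $\hat h$ minimizes Eq. (9), then $w(\hat h)=\sigma$. Thus $G(k_s\hat h)=0$, and $k_s\hat h$ minimizes the convex function $g$.

Conversely, if $\hat x$ minimizes $g$, then $\sigma=w(k_s^{-1}\hat x)=\mathcal C(W)$ for some $W\succ0$. In the common eigenbasis of $\Omega(\mathfrak d)$, Eq. (9) equals $\sum_i(W_{ii}t_i-\log t_i)$ with $t_i=\langle\mu_i,h\rangle$. This function of $t$ has compact sublevel sets in the positive orthant, so the minimum is attained. ∎

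These formulas supply the quadratic approximation for a Newton step, with or without an $L_1$ penalty, and they do not require inverting $\Omega(x)$.

The block structure of the Hessian also implies alignment. Since $H(x)x=w(x)$, any model in which $H(x)$ preserves the directions commuting with $x$ satisfies Eq. (1).

## 4. Classification

Theorem 3 describes the parameter space. We now determine the matrices $\Omega(x)$ themselves.

### 4.1 Factors of Rank at Least Two

We need a criterion for a map on root vectors to be a representation. It is a form of the Steinberg presentation of a root-graded Lie algebra (see Berman and Moody, 1992), and we prove it in Appendix A.

**Lemma 5.** *Let $\mathfrak g$ be simple of rank at least two.*

*(a) For every root $\alpha$, the space $\mathfrak g^\alpha$ is spanned by brackets of root vectors whose two roots are linearly independent and lie outside $\mathbb R\alpha$.*

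*(b) Let $\rho$ be a linear map from $\sum_{\alpha\ne0}\mathfrak g^\alpha$ to real square matrices, with $\rho(u^*)=\rho(u)^T$. Suppose that $[\rho(u),\rho(v)]=\rho([u,v])$ for all root vectors with linearly independent roots. Then $\rho$ extends to a self-adjoint representation of $\mathfrak g$.*

The next lemma splits each factor of higher rank into scaled representations. It is related to classical results on commutativity-preserving maps of $\mathbb S^p$ into itself (Chan and Lim, 1982).

**Lemma 6.** *Let $\Omega$ be aligned, and let $\mathfrak g_j$ have rank at least two. There are pairwise commuting self-adjoint representations $\rho_c:\mathfrak g_j\to\mathbb R^{N\times N}$, indexed by finitely many numbers $c>0$, such that*
$$\Omega(x)=\sum_cc\,\rho_c(x)\qquad\text{for }x\in\mathfrak p_j. \tag{11}$$
*Their values lie in the associative algebra generated by $\Omega(\mathfrak p_j)$.*

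**Proof.** The matrices in $\Omega(\mathfrak a_j)$ are symmetric and commute. Hence $\mathbb R^{N\times N}$ is the orthogonal sum of the spaces
$$\mathcal M^\beta=\{X:[\Omega(h),X]=\beta(h)X\text{ for all }h\in\mathfrak a_j\},$$
where $\beta$ runs over linear functionals. These satisfy $[\mathcal M^\beta,\mathcal M^\gamma]\subset\mathcal M^{\beta+\gamma}$ and $(\mathcal M^\beta)^T=\mathcal M^{-\beta}$.

For a root vector $u\in\mathfrak g_j^\alpha$, Eq. (6) gives
$$[\Omega(h),\Omega(u+u^*)]=\alpha(h)\,T(u-u^*).$$
Taking $h\in\ker\alpha$ shows that $\Omega(u+u^*)$ has components only in the spaces $\mathcal M^{c\alpha}$ with $c\in\mathbb R$. Call these components $X_c(u)$. Then
$$\Omega(u+u^*)=\sum_{c}X_c(u),\qquad T(u-u^*)=\sum_{c}cX_c(u), \tag{12}$$
and $X_c(u^*)=X_{-c}(u)=X_c(u)^T$.

Choose $h$ with $\alpha(h)\ne0$. Each $X_c(u)$ is obtained by applying a polynomial in $\operatorname{ad}\Omega(h)$ to $\Omega(u+u^*)$, so it lies in the stated algebra. Also, $X_0(u)=\pi_h(\Omega(u+u^*))=0$ by Eqs. (5) and (10).

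Now let $v\in\mathfrak g_j^\beta$, with $\alpha,\beta$ linearly independent. We have
$$[u+u^*,v+v^*]=\big([u,v]-[u,v]^*\big)+\big([u,v^*]-[u,v^*]^*\big).$$
Applying $T$ and using Eqs. (6) and (12), we obtain
$$\sum_{c,d}[X_c(u),X_d(v)]=\sum_ccX_c([u,v])+\sum_ccX_c([u,v^*]).$$
The terms on the left lie in the spaces $\mathcal M^{c\alpha+d\beta}$, whose indices are distinct. Those on the right lie in $\mathcal M^{c(\alpha+\beta)}$ and $\mathcal M^{c(\alpha-\beta)}$. Put $\rho_c=X_c/c$ for $c>0$. Comparing components with $c,d>0$ gives
$$[\rho_c(u),\rho_d(v)]=\begin{cases}\rho_c([u,v]),&c=d,\\0,&c\ne d.\end{cases}$$

By Lemma 5(b), each $\rho_c$ extends to a self-adjoint representation. For $c\ne d$, the matrix $\rho_c(u)$ commutes with $\rho_d(v)$ whenever the root of $v$ is outside $\mathbb R\alpha$. Such $v$ generate $\mathfrak g_j$ (Appendix A), so the two representations commute.

Eq. (11) now holds on every $\mathfrak p_j^\alpha$. It remains to show that the symmetric matrix
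$$Z(h)=\Omega(h)-\sum_cc\,\rho_c(h)$$
vanishes for $h\in\mathfrak a_j$. Both terms have commutator $d\,\alpha(h)\rho_d(u)$ with $\rho_d(u)$, so $Z(h)$ commutes with every $\rho_d(\mathfrak g_j)$. It follows that $\Omega(h')=Z(h')+\sum_cc\,\rho_c(h')$ commutes with each $\rho_c(h)$, and hence with $Z(h)$.

Thus $Z(h)$ commutes with $\Omega(\mathfrak p_j)$. It also lies in the algebra generated by $\Omega(\mathfrak p_j)$, so it commutes with $\Omega(E_0)$ and with the other factors.

Each eigenspace $V$ of $Z(h)$ is therefore invariant under $\Omega(E)$ and under every $\rho_c$. On $V$, the matrix $\Omega(h)$ has trace zero by Eq. (4). So does $\rho_c(h)$, because $\mathfrak g_j=[\mathfrak g_j,\mathfrak g_j]$. Every eigenvalue of $Z(h)$ is thus zero. ∎

### 4.2 The Kronecker-Sum Form

Call a linear map $A$ from a real inner product space to Hermitian matrices *round* if the eigenvalues of $A(y)$, with multiplicity, depend only on $\|y\|$. We can now state the main result.

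**Theorem 7.** *A model $\Omega:E\to\mathbb S^N$ is aligned if and only if the following holds. The space $E$ is an orthogonal sum $E_0+E_1+\dots+E_m$. In a fixed orthonormal basis of $\mathbb C^N$, the matrix $\Omega(x_0+\dots+x_m)$ is block diagonal, and every block has the form*
$$\ell(x_0)I+A_1(x_1)\oplus\dots\oplus A_m(x_m). \tag{13}$$
*The real linear functional $\ell$ and the linear Hermitian-valued maps $A_j$ may vary between blocks. Each $j\ge1$ is of one of two types.*

- ***Round type.*** *We have $\dim E_j\ge2$, and $A_j$ is round in every block.*
- ***Lie type.*** *We have $E_j=\mathfrak p_j$ for a simple Lie algebra $\mathfrak g_j$ of rank at least two, with inner product proportional to its Killing form. In every block,*
$$A_j(y)=c_1\rho_1(y)\oplus\dots\oplus c_t\rho_t(y)$$
*for distinct $c_i>0$ and nontrivial irreducible self-adjoint representations $\rho_i$ of $\mathfrak g_j$. For $t=0$, this is the $1\times1$ zero matrix.*

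**Proof.** Suppose that $\Omega$ is aligned. Take $E_0$ and $E_j=\mathfrak p_j$ from Theorem 3, and consider the following families of matrices:

- $\Omega(E_0)$;
- $\Omega(\mathfrak p_j)$, for each factor of rank one;
- $\rho_c(\mathfrak g_j)$, for each factor of higher rank and each $c$ in Lemma 6.

Each family is closed under transposition. Different families commute, by Theorem 3(a) and Lemma 6. Let $\mathcal A_0,\mathcal A_1,\dots$ be the unital complex algebras that they generate.

Then $\mathbb C^N$ is a $*$-representation of the finite-dimensional $C^*$-algebra $\bigotimes_i\mathcal A_i$. It is an orthogonal sum of irreducible representations, and each of these is unitarily equivalent to a tensor product of irreducible representations of the $\mathcal A_i$. The commutative algebra $\mathcal A_0$ acts on each summand by scalars.

This gives Eq. (13). Eq. (11) gives the Lie type, after trivial representations are dropped. For a factor of rank one, $K$ is transitive on its spheres by (F2). Lemma 1, applied to each block, shows that $A_j$ is round.

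Conversely, suppose that $\Omega$ has the stated form. In the round type, every rotation of $E_j$ preserves the eigenvalues of $A_j$. In the Lie type, the same holds for $e^{\operatorname{ad}J}$ with $J\in\mathfrak k_j$, because
$$\rho(e^{\operatorname{ad}J}y)=e^{\rho(J)}\rho(y)e^{-\rho(J)}.$$
These maps therefore preserve $\det\Omega$. Hence the component $w_j$ of $w(x)$ in $E_j$ satisfies $\langle Jx_j,w_j\rangle=0$ for each of their generators $J$.

In the round type, this makes $x_j$ and $w_j$ linearly dependent. In the Lie type, it gives $B(J,[x_j,w_j])=0$ for all $J\in\mathfrak k_j$, so $[x_j,w_j]=0$. In both cases $A_j(x_j)$ and $A_j(w_j)$ commute, which proves Eq. (1). ∎

Complex blocks cause no obstruction to building real models. Replacing $X+iY$ by $\left[\begin{smallmatrix}X&-Y\\Y&X\end{smallmatrix}\right]$ produces a real matrix that consists of the block and its conjugate.

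### 4.3 Maximality of the Kronecker Sum

We return to the question of adding terms to the model of EiGLasso.

**Theorem 8.** *Let $p,q\ge2$. Suppose that the range $L$ of an aligned model on $\mathbb R^{pq}$ contains $\Theta\oplus\Psi$ for all $\Theta\in\mathbb S^p$ and $\Psi\in\mathbb S^q$. Then either $L$ consists of exactly these matrices, or $L=\mathbb S^{pq}$.*

**Proof.** The Kronecker sums generate the full associative matrix algebra, so $\Omega(E_0)$ consists of scalar matrices. By Eq. (4), the traceless part of $L$ is $L_0=\Omega(\mathfrak p)$.

The traceless Kronecker sums generate the Lie algebra
$$\mathfrak s=\mathfrak{sl}_p\otimes I_q+I_p\otimes\mathfrak{sl}_q,$$
and they are its only symmetric elements. The quotient $\mathfrak{sl}_{pq}/\mathfrak s\cong\mathfrak{sl}_p\otimes\mathfrak{sl}_q$ is an irreducible $\mathfrak s$-module, since both adjoint representations are absolutely irreducible. Thus, if $L$ contains any further matrix, $L_0$ generates $\mathfrak{sl}_{pq}$.

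In that case, consider the Lie algebras generated by $\Omega(\mathfrak p_j)$ for the factors of rank one, together with the algebras $\rho_c(\mathfrak g_j)$ for the other factors. They are traceless and commute pairwise, and their sum contains $L_0$. Hence their sum is $\mathfrak{sl}_{pq}$ and each is an ideal. Since $\mathfrak{sl}_{pq}$ is simple, exactly one of them is nonzero.

If it came from a factor of rank one, Theorem 3(a) would make any two commuting elements of $L_0$ linearly dependent. The matrices $\Theta\otimes I_q$ and $I_p\otimes\Psi$, with nonzero traceless $\Theta,\Psi$, rule this out.

Therefore $\rho_c(\mathfrak g_j)=\mathfrak{sl}_{pq}$ for one pair $(j,c)$. Since $\rho_c$ is self-adjoint, $L_0=\rho_c(\mathfrak p_j)$ contains every traceless symmetric matrix. As $I\in L$, we have $L=\mathbb S^{pq}$. ∎

## 5. Examples

We first check Theorem 4 against EiGLasso. We then describe further aligned models and one family that is excluded.

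### 5.1 The Kronecker Sum of Two Graphs

Here the Lie algebras are $\mathfrak{sl}_p$ and $\mathfrak{sl}_q$. The space $E_0$ consists of pairs of scalar matrices, and it contains the unidentifiable direction $(I_p,-I_q)$. The space $\mathfrak d$ consists of pairs of diagonal matrices, with entries $\theta_a$ and $\psi_b$, and $\langle\mu_{ab},h\rangle=\theta_a+\psi_b$.

For the root whose reflection exchanges $\theta_a$ and $\theta_{a'}$, the scalar in Eq. (8) is
$$\sum_{b=1}^q\frac1{(\theta_a+\psi_b)(\theta_{a'}+\psi_b)},$$
in agreement with Eq. (2). The block on $\mathfrak d$ couples $\theta_a$ and $\psi_b$ with weight $(\theta_a+\psi_b)^{-2}$. These weights are the nonzero entries of the matrix $\Upsilon$ of Yoon and Kim (2021).

### 5.2 Further Models of Lie Type

**Networks as observations.** When rows and columns index the same objects, one graph can serve both axes through $\Omega(\Theta)=\Theta\oplus c\Theta$ with fixed $c>0$. This model is aligned. For $c\ne1$, its range is not closed under double commutators, since these have the form $V\oplus c^3V$ with $V$ traceless. The weights in Theorem 7 therefore cannot be omitted. For undirected networks, the operator $Y\mapsto\Theta Y+Y\Theta$ on symmetric $Y$ is also aligned.

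**Bipartite graphs.** For $X\in\mathbb R^{a\times b}$ with $a,b\ge3$, the model
$$\Omega(t,X)=\begin{bmatrix}tI_a&X\\X^T&tI_b\end{bmatrix}$$
comes from $\mathfrak{so}(a,b)$. Its generalized eigendecomposition is the singular value decomposition of $X$. Its Kronecker sum with an unrestricted sample graph is again aligned.

**All simple types.** Every noncompact simple Lie algebra, including the exceptional ones, gives an aligned model $\Omega(t,y)=tI+\operatorname{ad}y$ on $\mathbb R\times\mathfrak p$. Here $\mathfrak g$ carries the inner product $B(u,v^*)$.

### 5.3 Models of Round Type

A round map has eigenvalues $\lambda_i\|y\|$, for a fixed list $(\lambda_i)$ that is symmetric about zero. Only this list enters the determinant and the formulas of Theorem 4.

We do not list the round maps themselves. To see why, let $F(y)$ be an $n\times d$ matrix that is linear in $y\in\mathbb R^r$. The matrix
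$$\begin{bmatrix}0&F(y)^T\\F(y)&0\end{bmatrix}$$
has eigenvalues $\pm\|y\|$, each with multiplicity $d$, and otherwise zero, exactly when $\|F(y)v\|=\|y\|\|v\|$ for all $v$. A list of round maps would thus settle Hurwitz's problem of finding all sizes $(r,d,n)$ of such sum-of-squares identities (Shapiro, 2000).

### 5.4 Models with a Free Diagonal

Suppose that the range of an aligned model contains all diagonal matrices. Pinch an element of the range by a diagonal matrix whose only repeated entry is at positions $a,b$. By Lemma 2, this isolates its $(a,b)$ entry within the range. Hence the range is that of an ordinary Gaussian graphical model.

If the graph contains a path $1-2-3$, let $X$ be the adjacency matrix of that path. Pinching $\operatorname{diag}(0,1,0,\dots,0)$ by $X$ gives $X^2/4$, whose $(1,3)$ entry is nonzero. The graph must therefore be a disjoint union of cliques. Conversely, such graphical models are Jordan algebras and are aligned.

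## 6. Conclusion

We characterized the linear inverse covariance models whose collapsed covariance commutes with the parameter. This condition forces a rotation symmetry of the likelihood, the block structure of the Hessian used by EiGLasso, and a Kronecker-sum form for the inverse covariance itself. It also shows that no aligned model lies strictly between the Kronecker sum of two graphs and the unrestricted model.

Two directions remain. Our results concern exact alignment, and a quantitative version could show when a nearly aligned model has a useful approximate Hessian of the form in Eq. (8). We have also not implemented the models of Section 5.2, and their performance with sparsity penalties remains to be studied.

## Appendix A. Proof of Lemma 5

### A1. Generation by Root Vectors

Fix a root $\alpha$, and put
$$\mathfrak n=\sum_{\beta\notin\mathbb R\alpha}\mathfrak g^\beta,\qquad\mathfrak l=\sum_{\beta\in\mathbb R\alpha}\mathfrak g^\beta,$$
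where $\mathfrak l$ includes $\mathfrak g^0$. The rank is at least two, so $\mathfrak n\ne0$. Since $\mathfrak g=\mathfrak l+\mathfrak n$ and $[\mathfrak l,\mathfrak n]\subset\mathfrak n$, the space $\mathfrak n+[\mathfrak n,\mathfrak n]$ is an ideal. By simplicity, it equals $\mathfrak g$. In particular, $\mathfrak n$ generates $\mathfrak g$.

Taking the component in $\mathfrak g^\alpha$ shows that this space is spanned by the brackets $[\mathfrak g^\beta,\mathfrak g^\gamma]$ with $\beta+\gamma=\alpha$ and $\beta,\gamma\notin\mathbb R\alpha$. Such $\beta,\gamma$ are linearly independent, since otherwise both would be multiples of their nonzero sum. This proves (a).

### A2. Extension to a Representation

For a root vector $u$, put $\hat u=(u,\rho(u))$. Let $\hat{\mathfrak g}$ be the Lie algebra generated by these pairs under the componentwise bracket. For $\alpha\ne0$, define
$$V^\alpha=\{\hat u:u\in\mathfrak g^\alpha\},\qquad \hat{\mathfrak n}_\alpha=\sum_{\beta\notin\mathbb R\alpha}V^\beta,$$
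and let $V^0=\sum_\alpha[V^\alpha,V^{-\alpha}]$. By (a) and the hypothesis on $\rho$, each $\hat{\mathfrak n}_\alpha$ generates $\hat{\mathfrak g}$, and $\hat{\mathfrak g}=[\hat{\mathfrak g},\hat{\mathfrak g}]$.

We first show that, for any root $\alpha$,
$$(0,X)\in\hat{\mathfrak g}\ \text{ and }\ [(0,X),\hat{\mathfrak n}_\alpha]\subset\hat{\mathfrak n}_\alpha\quad\Longrightarrow\quad X=0. \tag{14}$$
The first projection is injective on $\hat{\mathfrak n}_\alpha$, so these brackets vanish. Hence $X$ commutes with every $\rho(u)$. So does $X^T$, because $\rho(u)^T=\rho(u^*)$. Write $X=\sum_i[P_i,Q_i]$, with $P_i,Q_i$ in the Lie algebra generated by the $\rho(u)$. Then
$$\operatorname{tr}(X^TX)=\sum_i\operatorname{tr}\big([X^T,P_i]Q_i\big)=0,$$
which proves Eq. (14).

Next, we show that for all roots $\alpha,\beta$,
$$[V^\alpha,V^\beta]\subset V^{\alpha+\beta},\qquad[[V^\alpha,V^{-\alpha}],V^\beta]\subset V^\beta. \tag{15}$$
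For independent roots, the first inclusion is the hypothesis, and the second follows from the Jacobi identity. For $\beta=-\alpha$, the first inclusion holds by definition.

In the remaining cases, $\beta\in\mathbb R\alpha$. An element of either left side then has first component $u$ in $\mathfrak g^{\alpha+\beta}$ or $\mathfrak g^\beta$, respectively, with a nonzero index. Subtracting $\hat u$ leaves an element $(0,X)$ of the algebra generated by the $V^\gamma$ with $0\neq\gamma\in\mathbb R\alpha$. By the hypothesis, this algebra normalizes $\hat{\mathfrak n}_\alpha$. Thus $X=0$ by Eq. (14), and Eq. (15) follows.

By Eq. (15), the space $V^0+\sum_{\alpha\neq0}V^\alpha$ is stable under brackets with the generators, so it equals $\hat{\mathfrak g}$. An element $(0,X)$ of this space lies in $V^0$, because the root decomposition of $\mathfrak g$ is direct. It therefore normalizes $\hat{\mathfrak n}_\alpha$ and vanishes by Eq. (14).

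The projection $\hat{\mathfrak g}\to\mathfrak g$ is thus injective. It is onto because root vectors generate $\mathfrak g$. Hence $\hat{\mathfrak g}$ is the graph of a representation extending $\rho$. The map $u\mapsto\rho(u^*)^T$ is also a representation, and it agrees with $\rho$ on root vectors. The two are therefore equal, so $\rho$ is self-adjoint. ∎
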